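# A Short Convergence Proof for He's Projection and Contraction Method for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the projection and contraction method of He converges for every solvable generalized linear complementarity problem with a positive semidefinite, possibly nonsymmetric, matrix. The proof rests on one observation: the measure function and the search direction of the method are the value and the gradient of a convex quadratic that is nonpositive at every solution. Each iteration is therefore a Polyak step. This gives He's contraction inequality, with the same constant, and the convergence of the iterates to a solution. Neither the projection equation nor the variational characterization of projections is used. The argument also applies to diagonal scalings bounded away from zero and infinity, and to smooth nonlinear problems that satisfy a convexity condition.

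**Key Words.** Linear complementarity problem, Projection and contraction method, Convex quadratic function, Polyak step, Fejér monotonicity.

## 1. Introduction

Fix an $l\times l$ matrix $M$, a vector $q\in R^l$, and an index set $I\subset\{1,\dots,l\}$, and write

$$w(u)=Mu+q,\qquad \Omega=\{u\in R^l \mid u_i\ge 0 \text{ for } i\in I\}.$$

The generalized linear complementarity problem asks for a point $u\in\Omega$ at which, for every $i$,

$$\text{(GLCP)}\qquad \begin{cases} w_i(u)\ge 0,\quad u_iw_i(u)=0 & \text{if } i\in I,\\ w_i(u)=0 & \text{if } i\notin I.\end{cases}\tag{1}$$

Its solution set is denoted by $\Omega^*$. Our only assumptions are that $x^TMx\ge0$ for all $x$ and that $\Omega^*\neq\emptyset$.

He [4] introduced a projection and contraction method for (1). His main result [4, Theorems 3 and 4] is a contraction inequality, together with the conclusion that the distance from the iterates to $\Omega^*$ decreases to zero. The proof passes through a projection equation, a comparison of two measure functions, a descent inequality, an estimate for a truncated direction, and a compactness argument by contradiction. Methods of this family were later developed for linear variational inequalities [5] and nonlinear problems [11], and convergence rates were obtained for variants in [2] and [6].

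The purpose of this paper is to prove He's result, for his unmodified algorithm, with fewer ingredients. We attach to each iterate a convex quadratic $f$ with $f\le0$ on $\Omega^*$, and observe that the algorithm takes Polyak's step [10] for this inequality. The one estimate specific to the method then says that a convex function lies above its tangent plane. The rest is the classical argument for Fejér-monotone sequences [9], [10], which we write out. No result from the literature is assumed.

Section 2 treats the measure function, and Section 3 introduces the quadratic and states the algorithm. Section 4 completes the proof. Section 5 compares it with earlier arguments, and Section 6 carries it over to scaled and nonlinear versions. The norm $\|\cdot\|$ is Euclidean. The map $P_\Omega$ replaces by zero each negative component whose index is in $I$. Such a replacement moves that component closer to every nonnegative number, so

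$$\|P_\Omega(v)-z\|\le\|v-z\|\qquad (v\in R^l,\ z\in\Omega).\tag{2}$$

## 2. The Measure Function

For $u\in\Omega$, with $w=w(u)$, define as in [4]

$$p=P_\Omega(u-w),\qquad \varphi(u)=(u-p)^Tw,\qquad g(u)=M^T(u-p)+w.\tag{3}$$

Both $\varphi$ and $g$ are continuous.

**Lemma 1.** *On $\Omega$ the function $\varphi$ is nonnegative, and it vanishes exactly on $\Omega^*$.*

*Proof.* The $i$th term of $(u-p)^Tw$ is $u_iw_i$ if $i\in I$ and $w_i>u_i$, and is $w_i^2$ otherwise. It is therefore nonnegative. It is zero exactly when $w_i=0$, or $i\in I$ and $u_i=0<w_i$. This is condition (1) for the index $i$. □

## 3. A Convex Quadratic and the Algorithm

For $u\in\Omega$, split $g(u)=g_B(u)+g_N(u)$. Here $g_N(u)$ consists of the components $g_i(u)$ with $i\in I$, $u_i=0$, and $g_i(u)\ge0$, and has zeros elsewhere; $g_B(u)$ consists of the remaining components.

**Theorem 1.** *For all $u\in\Omega$ and $u^*\in\Omega^*$,*

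$$(u-u^*)^Tg_B(u)\ge\varphi(u).\tag{4}$$

*Proof.* Hold $p$ and $g_N=g_N(u)$ fixed, and let

$$f(x)=(x-p)^Tw(x)-g_N^Tx.\tag{5}$$

This function is convex, because its quadratic part is $x^TMx$. Since $g_N^Tu=0$, the definitions (3) say that

$$f(u)=\varphi(u),\qquad \nabla f(u)=g_B(u).$$

Also $f(u^*)\le0$, because $u^{*T}w(u^*)=0$, while $p^Tw(u^*)$ and $g_N^Tu^*$ are sums of nonnegative terms. Hence

$$0\ge f(u^*)\ge f(u)+\nabla f(u)^T(u^*-u),$$

which is (4). □

If $u\in\Omega\setminus\Omega^*$, then $\varphi(u)>0$, and so $g_B(u)\ne0$ by (4). Thus the following algorithm is well defined.

**Algorithm PC** (He [4]). Choose any $u^{(0)}\in\Omega$. For $k=0,1,\dots$, stop if $u^{(k)}\in\Omega^*$, and otherwise put

$$\rho_k=\frac{\varphi(u^{(k)})}{\|g_B(u^{(k)})\|^2},\qquad u^{(k+1)}=P_\Omega\big[u^{(k)}-\rho_k\,g_B(u^{(k)})\big].\tag{6}$$

## 4. Convergence

**Theorem 2.** *Let $M$ be positive semidefinite and $\Omega^*\ne\emptyset$. Every step of Algorithm PC satisfies*

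$$\|u^{(k+1)}-u^*\|^2\le\|u^{(k)}-u^*\|^2-\frac{\varphi(u^{(k)})^2}{\|g_B(u^{(k)})\|^2}\qquad\text{for all } u^*\in\Omega^*.\tag{7}$$

*The algorithm either stops at a solution or generates a sequence that converges to a solution.*

*Proof.* Evaluate $\varphi$ and $g_B$ at $u=u^{(k)}$. By (2) and (4),

$$\|u^{(k+1)}-u^*\|^2\le\|u-u^*-\rho_kg_B\|^2\le\|u-u^*\|^2-2\rho_k\varphi+\rho_k^2\|g_B\|^2,$$

and inserting the value of $\rho_k$ gives (7).

Suppose the algorithm does not stop. By (7) the iterates are bounded, and the quotients in (7) have a finite sum. Their denominators are bounded, since $\|g_B\|\le\|g\|$ and $g$ is continuous. Hence $\varphi(u^{(k)})\to0$. Let $u^\infty\in\Omega$ be a cluster point of the iterates. Then $\varphi(u^\infty)=0$, so $u^\infty\in\Omega^*$ by Lemma 1. Now (7) with $u^*=u^\infty$ shows that $\|u^{(k)}-u^\infty\|$ decreases. It tends to zero along a subsequence, and therefore tends to zero. □

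The quotient in (7) is positive and independent of $u^*$. Taking the infimum over $u^*$ shows that $\operatorname{dist}(u^{(k)},\Omega^*)$ decreases strictly at every step. Theorem 2 thus contains Theorems 3 and 4 of [4]. It also gives the convergence of the iterates themselves, which is asserted for quadratic programs in [4, Section 6].

## 5. Relationship to Other Proofs

The shortest earlier proof known to us combines [4] with the later treatment of linear variational inequalities (cf. [2], [5]). It ends with the same Fejér argument as ours. Before that, it needs four statements:

(a) The solutions of (1) are the points with $u=p$.

(b) The variational characterization of $P_\Omega$ implies $\varphi(u)\ge\|u-p\|^2$.

(c) Rewriting $(p-u^*)^Tw(u^*)\ge0$ as
$$[(u-u^*)-(u-p)]^T[w(u)-M(u-u^*)]\ge0,$$
multiplying out, and regrouping gives $(u-u^*)^Tg(u)\ge\varphi(u)$.

(d) Passing from $g$ to $g_B$ preserves this inequality.

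In our proof, (a) and (b) do not occur, and neither does the second measure function $\|u-p\|^2$. It is enough to look at the signs of the terms of $\varphi$. Statements (c) and (d) become a single tangent inequality, for which the only calculation is the gradient of (5).

The earlier proof was not long, and both proofs ultimately discard the same nonnegative quantity $(u-u^*)^TM(u-u^*)$. In (c), however, the direction $g$ emerges from an expansion that depends on $w$ being affine. Here the direction and the step size are both read off from $f$, since (6) is

$$u\mapsto P_\Omega\Big[u-\frac{f(u)}{\|\nabla f(u)\|^2}\,\nabla f(u)\Big].$$

This is Polyak's step [10] with target value zero. He [4, Section 6] noticed the resemblance to such a step, but left it as an analogy, remarking that $g$ is not a gradient of $\varphi$. It becomes one once $p$ is held fixed.

The separate ingredients of (5) are known. The supremum of $(x-p)^Tw(x)$ over $p\in\Omega$ is Auslender's gap function [1], whose convexity for monotone affine maps is classical; see [7]. Differentiation with $p$ fixed also occurs for Fukushima's regularized gap function [3], whose gradient is $g(u)-(u-p)$. Adding a normal vector to a subgradient, as the term $-g_N^Tx$ does, is the device of conditional subgradient methods [8]. Yoon *et al.* [12] recently studied Polyak-type steps for the extragradient method, with a half-space obtained from monotonicity at an extrapolated point. Our contribution is the identification of Algorithm PC with Polyak's step for (5), which we have not found in the literature, and the proof that results from it.

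## 6. An Extension—Scaled and Nonlinear Versions

The proof of Theorem 1 used only that $p\in\Omega$ and that $f$ is convex. So let $w$ in (1) now be any continuously differentiable map on an open set containing $\Omega$, with Jacobian $w'$, such that

$$x\mapsto(x-p)^Tw(x)\ \text{ is convex on }\Omega\text{ for every }p\in\Omega.\tag{8}$$

This holds in the affine case above. It also holds if $\Omega$ is the nonnegative orthant, each $w_i$ is concave, and $x^Tw(x)$ is convex (cf. [7]). An example is $w_i(x)=(Mx+q)_i+x_i/(1+x_i)$.

For a positive definite diagonal matrix $G$, replace (3) by

$$p=P_\Omega[u-G^{-1}w(u)],\qquad \varphi(u,G)=(u-p)^Tw(u),\qquad g(u,G)=w'(u)^T(u-p)+w(u),$$

and define $g_B$ as before. Fix a positive definite diagonal matrix $Q$ and write $\|x\|_Q^2=x^TQx$. As long as $u^{(k)}\notin\Omega^*$, put

$$u^{(k+1)}=P_\Omega\Big[u^{(k)}-\frac{\varphi}{g_B^TQ^{-1}g_B}\,Q^{-1}g_B\Big],\tag{9}$$

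where $\varphi$ and $g_B$ are evaluated at $(u^{(k)},G_k)$. For affine $w$, these are the diagonally scaled methods of [4, Section 7].

**Theorem 3.** *Assume (8), $\Omega^*\neq\emptyset$, and $u^{(0)}\in\Omega$. Let the $G_k$ be diagonal matrices whose diagonal entries lie in a fixed interval $[a,b]\subset(0,\infty)$. Then (9) is well defined, and*

$$\|u^{(k+1)}-u^*\|_Q^2\le\|u^{(k)}-u^*\|_Q^2-\frac{\varphi^2}{g_B^TQ^{-1}g_B}\qquad\text{for all }u^*\in\Omega^*.\tag{10}$$

*The iteration either stops at a solution or converges to one.*

*Proof.* The $i$th term of $\varphi(u,G)$ is $u_iw_i$ if $i\in I$ and $w_i>G_{ii}u_i$, and is $w_i^2/G_{ii}$ otherwise. So Lemma 1 holds for each $G$. By (8) the function (5) is convex on $\Omega$, and the proof of Theorem 1 applies unchanged. In particular, $g_B\neq0$ outside $\Omega^*$.

Inequality (2) holds componentwise, hence also in $\|\cdot\|_Q$. Expanding the square and using (4) gives (10). If the iteration does not stop, the pairs $(u^{(k)},G_k)$ stay in a compact set on which $\varphi$ and $g$ are continuous. As before, $\varphi(u^{(k)},G_k)\to0$. At a cluster point $(u^\infty,G_\infty)$ we get $\varphi(u^\infty,G_\infty)=0$, so $u^\infty\in\Omega^*$. Then (10) with $u^*=u^\infty$ gives $u^{(k)}\to u^\infty$. □

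## 7. Conclusions

Each iteration of Algorithm PC is a Polyak step for a convex quadratic inequality that all solutions satisfy. For a solvable problem with a positive semidefinite matrix, the convergence proof therefore needs only a sign check, a tangent inequality, and one cluster point. Linearity enters only through the convexity of (5), so the same proof applies, with no line search, to solvable smooth problems satisfying (8).
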